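# A Short Proof of the LaRank Theorem, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The LaRank theorem of Bordes, Bottou, Gallinari and Weston states that their multiclass SVM solver almost surely reaches a $\kappa\tau$-approximate solution within $\max\{2\nu^2nC/\tau^2,\ 2nC/(\kappa\tau)\}$ successful steps. We prove this statement, with $4\nu^2$ in place of $2\nu^2$, from one inequality and one waiting time estimate. No general convergence theorem is needed, and the proof also bounds the expected number of iterations. The change of constant is unavoidable: on a family of two-class problems in the plane, the printed bound fails with positive probability, as does the bound with any constant below 4.

## 1. Introduction

Analyses of support vector machine (SVM) solvers often treat two questions separately: whether the iterates approach a solution, and how many updates this takes. For the LaRank algorithm (Bordes et al., 2007), answering the second question all but settles the first.

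**Witness Families** Bordes et al. (2007, §3.4) sketch a proof in three parts. They show that the search directions form a witness family, using proposition 7 of Bordes et al. (2005) on a product of polytopes. They obtain convergence from theorem 18 of that paper. They then count the successful steps. We know of no other route to their theorem in the literature.

**Counting Dual Increases** Tsochantaridis et al. (2005) bound the number of updates of SVMstruct by dividing the range of the dual by the smallest gain of an update. The third part of the LaRank sketch, for which its authors thank Nicolas Usunier, uses this idea. So do we.

**Binary Solvers** Keerthi and Gilbert (2002) prove the convergence of a generalized SMO algorithm, and López and Dorronsoro (2010) give a simplified convergence proof for separable two-class samples. Gladin and Ibodova (2026) construct slow trajectories of cyclic coordinate descent on SVM duals. These results concern other algorithms and do not give the LaRank bound.

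**A Direct Argument** We keep the count and remove the other two parts. The count shows that the coefficients change finitely often. While they stand still, any remaining violation stays in place until the algorithm samples it. Hence they can only come to rest at an approximate solution.

- Theorem 1 gives almost sure termination and the step bound, with constant 4, for every positive semidefinite kernel and all positive tolerances. Its proof uses no polytope geometry and no cited result.
- The same proof bounds the expected number of iterations, unsuccessful ones included, independently of the number of classes.
- Theorem 2 shows that the printed constant 2 is false and that 4 is the smallest valid one. This counterexample plays no part in the proof of theorem 1.

Section 2 fixes the problem, section 3 recalls the algorithm and gives the proof, and section 4 presents the counterexample.

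## 2. The Multiclass Problem

### 2.1. Dual Program

Let $x_1,\dots,x_n$ be patterns with labels $y_1,\dots,y_n$ in a finite set $\mathcal Y$. Let $k$ be a positive semidefinite kernel, $\nu^2=\max_i k(x_i,x_i)$, and $C>0$. Write $\delta$ for the Kronecker symbol. LaRank solves the dual problem of Crammer and Singer (2001) in the form

$$
\max_\beta\ D(\beta)=\sum_i\beta_i^{y_i}-\frac12\sum_{y}\sum_{i,j}\beta_i^y\beta_j^y\,k(x_i,x_j)
\quad\text{subject to}\quad
\beta_i^y\le C\delta(y,y_i),\ \ \sum_y\beta_i^y=0 . \tag{1}
$$

We have $D(0)=0$. Since the kernel is positive semidefinite, $D\le nC$ at every feasible point. Each coefficient has a derivative and a *room*,

$$
g_i(y)=\delta(y,y_i)-\sum_j\beta_j^y\,k(x_i,x_j),\qquad r_i(y)=C\delta(y,y_i)-\beta_i^y .
$$

A pattern $x_i$ is a *support pattern* if some $\beta_i^y$ is nonzero.

### 2.2. Approximate Solutions

A triple $(i,y_+,y_-)$ names the direction that raises $\beta_i^{y_+}$ and lowers $\beta_i^{y_-}$ equally. Its *gap* is $\gamma=g_i(y_+)-g_i(y_-)$. A feasible point is a *$\kappa\tau$-approximate solution* if every triple has $r_i(y_+)\le\kappa$ or $\gamma\le\tau$. This is the notion of Bordes et al. (2005), written out for these directions.[^1]

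Call a triple *violating* if $r_i(y_+)\ge\kappa$ and $\gamma>\tau$. A feasible point with no violating triple is a $\kappa\tau$-approximate solution.

## 3. The Algorithm and Its Analysis

We recall the $(\kappa,\tau,\eta)$-algorithm, whose three tolerances are positive. It starts from $\beta=0$.

### 3.1. Elementary Step

SmoStep$(i,y_+,y_-)$ does nothing if $\gamma\le\tau$. Otherwise it is *successful*, and transfers the amount

$$
\lambda=\min\Big\{\frac{\gamma}{2k(x_i,x_i)},\ r_i(y_+)\Big\} \tag{2}
$$

from $\beta_i^{y_-}$ to $\beta_i^{y_+}$, which preserves feasibility.[^2] A positive number divided by zero is read as $+\infty$.

### 3.2. Step Selection and Schedule

Each iteration runs one of three operations, which selects a triple and calls SmoStep. An operation with nothing to select does nothing.

- **ProcessNew** takes the next pattern $x_i$ of the current epoch and skips it if it is a support pattern. Otherwise $y_+=y_i$, and $y_-$ minimizes $g_i$. An *epoch* consists of $n$ such calls, one per pattern, in uniformly random order.
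- **ProcessOld** draws a support pattern $x_i$ uniformly. Then $y_+$ maximizes $g_i$ among the classes with room at least $\kappa$, and $y_-$ minimizes $g_i$.
- **Optimize** does the same using only classes with $\beta_i^y\ne0$. It may be repeated a fixed number of times within one iteration.

All we use about the schedule is that, given the past, each operation has probability at least $\eta$.

### 3.3. Correctness and Complexity

**Theorem 1** *With probability 1, the $(\kappa,\tau,\eta)$-algorithm arrives at a $\kappa\tau$-approximate solution of (1) after at most*

$$
N=\max\Big\{\frac{4\nu^2nC}{\tau^2},\ \frac{2nC}{\kappa\tau}\Big\}
$$

*successful steps. The expected number of iterations until then is at most $2nN/\eta$.*

**Proof** If $C<\kappa$, the starting point has no violating triple. So let $C\ge\kappa$. For a non-support pattern, $y_i$ is then the one class with room at least $\kappa$, so ProcessNew selects its classes by the same rule as ProcessOld.

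*There are at most $N$ successes.* A successful step has $\gamma>\tau$ and $r_i(y_+)\ge\kappa$. By (2), it raises $D$ by

$$
\lambda\gamma-\lambda^2k(x_i,x_i)\ \ge\ \frac{\lambda\gamma}{2}\ \ge\ \frac{\tau}{2}\min\Big\{\frac{\tau}{2\nu^2},\ \kappa\Big\}\ =\ \frac{nC}{N}.
$$

The claim follows because $D$ starts at $0$ and never exceeds $nC$.

*A violating triple forces another success.* Suppose $x_i$ has a violating triple at the start of an iteration. The point $\beta$ does not move until the next success. Meanwhile ProcessOld (if $x_i$ is a support pattern) or ProcessNew (if it is not) succeeds whenever it is applied to $x_i$, since it takes the largest gap among the triples of $x_i$ with room at least $\kappa$. In the first case, each iteration does this with conditional probability at least $\eta/n$. In the second case, the next $2n$ calls to ProcessNew contain a whole epoch, and the expected wait for each call is at most $1/\eta$. Either way, the expected wait for a success is at most $2n/\eta$ iterations.

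There are at most $N$ such waits. The time needed to reach a point with no violating triple therefore has expectation at most $2nN/\eta$, and so is almost surely finite. □

When $2\nu^2\kappa\le\tau$, the second term of $N$ dominates, and $N$ is exactly the printed bound.

### 3.4. Joint Kernels

For a general joint feature map $\Phi(x,y)$, the quantity $2k(x_i,x_i)$ in (2) and in the gain becomes $\|\Phi(x_i,y_+)-\Phi(x_i,y_-)\|^2$. If $\rho$ bounds these squared distances, the same proof gives $N=\max\{2\rho nC/\tau^2,\ 2nC/(\kappa\tau)\}$.

We recall this form of the bound from the thesis of Bordes (2010), although we have not rechecked that text, and we do not claim the bound as new. For problem (1) one has $\rho=2\nu^2$, which may explain the missing factor of two.

## 4. Worst Case Runs

The proof above might seem wasteful, because it allows nearly every gap to be close to $\tau$ while the dual climbs almost to $nC$. This section shows that such runs occur.

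### 4.1. Setup

Let $n=4q$ with $q\ge8$, and let $C\ge5$. Put

$$
\theta=2\pi/n<1/5,\qquad \tau=\theta-\theta^2,\qquad \kappa=2\tau<1/2 .
$$

With indices modulo $n$, let $z_j=(\cos j\theta,\sin j\theta)$. Take $\mathcal Y=\{\pm1\}$, labels $y_j=(-1)^j$, patterns $x_j=y_jz_j/\sqrt2$, and the linear kernel. Then $\nu^2=1/2$, and both terms of the printed bound equal $2\nu^2nC/\tau^2$.

### 4.2. A Slow Run

**Theorem 2** *On this problem, under any schedule as in section 3.2, there is a positive probability that the algorithm makes at least*

$$
\frac{2n(C-4)}{\theta^2}\ =\ 4\,(1-\theta)^2\Big(1-\frac4C\Big)\,\frac{\nu^2nC}{\tau^2} \tag{3}
$$

*successful steps before it first reaches a $\kappa\tau$-approximate solution.*

**Proof** Write $\alpha_j=\beta_j^{y_j}=-\beta_j^{-y_j}$ and $w=\sum_j\alpha_jz_j$. The two classes of pattern $j$ have rooms $C-\alpha_j$ and $\alpha_j$, and

$$
g_j(y_j)-g_j(-y_j)=1-w\cdot z_j,\qquad 2k(x_j,x_j)=1 .
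$$

A successful step on pattern $j$ that is not limited by its room therefore adds the signed amount $1-w\cdot z_j$ to $\alpha_j$, and its gap is the absolute value of this amount. As in the method of Hildreth (1957), it projects $w$ onto the line $w\cdot z_j=1$.

A *visit* to $j$ consists of two such steps, on patterns $j$ and $j+q$. Since $z_j$ and $z_{j+q}$ are orthonormal, the visit leaves $w=z_j+z_{j+q}$. If the previous visit was to $l$, and $\varphi=(j-l)\theta$, then the increments of $\alpha_j$ and $\alpha_{j+q}$ are respectively

$$
1-\cos\varphi-\sin\varphi\qquad\text{and}\qquad 1-\cos\varphi+\sin\varphi . \tag{4}
$$

We prescribe a sequence of visits and check that every step has a gap above $\tau$, and a room above both $\kappa$ and its length.

*First epoch.* Let the first $n$ iterations run ProcessNew and visit

$$
0,\ 2q,\ 1,\ 2q+1,\ \dots,\ q-1,\ 3q-1 .
$$

This uses each pattern once. The first visit starts from $w=0$ and has both increments equal to 1. The others have $\varphi\equiv\pi$ or $\pi+\theta$ modulo $2\pi$, so their increments are $2$ or $1+\cos\theta\pm\sin\theta$. All these increments lie in $[1,3]$, and each step has room $C\ge5$. The epoch thus ends with every $\alpha_j\in[1,3]$.

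*Rotation.* Let the following iterations run ProcessOld and visit $3q,\ 3q+1,\ 3q+2,\dots$ Now $\varphi=\theta$, so the increments (4) are $-v$ and $u$, where

$$
v=\sin\theta-(1-\cos\theta),\qquad u=\sin\theta+(1-\cos\theta).
$$

From $\theta-\theta^3/6\le\sin\theta\le\theta$ and $0<1-\cos\theta\le\theta^2/2$ we get

$$
\tau<v<u<\tfrac12,\qquad u-v\le\theta^2 .
$$

A *turn* of $n$ visits takes $2n$ steps and gives each $\alpha_j$ the increments $u$ and $-v$ once each. After $t$ turns, every $\alpha_j$ therefore lies in $[1,\,3+t\theta^2]$. If $t\theta^2\le C-4$, every $\alpha_j$ stays in $(\frac12,\,C-\frac12)$ throughout the next turn. All rooms then exceed $1/2$, so ProcessOld performs exactly the prescribed steps. We obtain at least $(C-4)/\theta^2$ turns, which gives (3).

Every step of this run starts from a point that is not a $\kappa\tau$-approximate solution. If the rotation has $L$ steps, the run has probability at least $\eta^n(\eta/n)^L/n!>0$. □

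### 4.3. Comparing the Bounds

For $n=64$ and $C=100$, the printed bound is below 820,000, while (3) exceeds 1,270,000. Keeping $C=100$ and increasing $n$ gives counterexamples with arbitrarily small $\kappa$ and $\tau$.

When $n$ and $C$ both grow, the coefficient of $\nu^2nC/\tau^2$ in (3) tends to 4. The constant 4 in theorem 1 therefore cannot be lowered.

These runs are very unlikely. They refute a bound asserted with probability 1, but say nothing about typical running times.

## 5. Conclusion

The convergence of LaRank follows from two facts: successful steps are limited in number, and a violating triple almost surely leads to another one. Together they give a complete proof of the LaRank theorem, with its first constant corrected to the optimal value 4, and a bound on the expected number of iterations.

[^1]: That notion is defined relative to a finite *witness family*: at each feasible point, every feasible direction must be a positive combination of feasible members of the family. Our proofs do not use this property, but it is immediate here. A nonzero row $d=(d^y)_y$ of a feasible direction sums to zero, so $d=s^{-1}\sum d^{y}\,|d^{y'}|\,(e_y-e_{y'})$. Here the sum runs over the pairs with $d^y>0>d^{y'}$, the $e_y$ are the coordinate vectors, and $s$ is the sum of the positive entries. Each term is feasible because $d^y>0$ requires class $y$ to have positive room.

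[^2]: Throughout, $g_i(y)$ is the true derivative, as in equation (8) of Bordes et al. (2007). The cache update in line 7 of their algorithm 1 must be read with its signs reversed to agree with that equation.
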